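\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,enumerate,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}[lemma]{Corollary}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{setting}[lemma]{Setting}

\begin{document}

\title{Lower error bounds for stochastic gradient descent\\ without independence:\\ Sharp worst-case convergence rates\\ over all couplings of the samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jentzen and von Wurstemberger found the convergence rate of stochastic gradient descent (SGD) with learning rates $\gamma/n^\nu$ for a quadratic problem with independent samples. We ask how much can be gained if the samples keep their common distribution but may be coupled in any way, with full knowledge of that distribution. Let $\nu<1$ and consider the worst distribution on $\R^d$ with a finite $p$-th moment, $p\ge2$. We prove, up to logarithmic factors, that the best root mean square rate is $\nu\min\{1,\frac{p-1}{2}\}$ if one coupling has to serve all steps, and $\nu\frac{p-1}{2}$ if the coupling may depend on the number of steps. We also determine both rates for $\nu\ge1$, except for finitely many values of $\gamma$ in the second problem when $\nu=1$. For $p=2$ all these rates equal those for independent samples. Finally, for $\nu<1$ and every distribution on $\R$ which is bounded on one side and has finite variance and infinite third absolute moment, we find the optimal asymptotic error in the first problem, including the constant.
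\end{abstract}

\newpage
\tableofcontents

\section{Introduction}

Stochastic gradient descent (SGD) is often run with dependent samples on purpose. Random reshuffling, antithetic variates, and randomized quasi-Monte Carlo points leave the distribution of each sample unchanged and let the errors of different steps cancel. Many upper bounds show that well-balanced samples speed up SGD (cf., e.g., \cite{LP,GraB,LMD}). The lower bounds known to us which apply to all ways of arranging the samples concern permutations of a finite data set with bounded gradient noise (cf.\ \cite{CLY,RLP}). In this article we determine the limits of such arrangements for general distributions.

We work with the quadratic problem of Jentzen and von Wurstemberger \cite{JW}, which has curvature $\alpha$ and learning rates $\gamma/n^\nu$. For independent samples with finite positive variance they show that the root mean square rate is $\nu/2$ if $\nu<1$, is $\min\{1/2,\gamma\alpha\}$ up to an arbitrarily small loss if $\nu=1$, and is $0$ if $\nu>1$. Their proof rests on an error formula which uses independence. The next theorem describes what happens when this hypothesis is dropped.

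\begin{theorem}\label{thm:rates}
Let $d\in\N$, $p\in[2,\infty)$, $\alpha,\gamma,\nu\in(0,\infty)$, $\xi\in\R^d$, let $F(\theta,x)=\frac\alpha2|\theta-x|^2$ for $\theta,x\in\R^d$, and let
\begin{equation}
r=\begin{cases}
\nu(p-1)/2 &\colon \nu<1\\
\min\{(p-1)/2,\gamma\alpha\} &\colon \nu=1\\
0 &\colon \nu>1.
\end{cases}
\end{equation}
Let $\mathcal P_p$ be the set of probability measures on $\R^d$ with a finite $p$-th moment. For $\mu\in\mathcal P_p$ let $\vartheta$ be the minimizer of $\theta\mapsto\int F(\theta,x)\,\mu(\dd x)$ and let $\cS(\mu)$ be the class of all sequences $X=(X_n)_{n\in\N}$ of arbitrarily dependent random variables, each with distribution $\mu$. For $X\in\cS(\mu)$ and $n\in\N$ put $\Theta_0=\xi$,
\begin{equation}\label{eq:sgd}
\Theta_n=\Theta_{n-1}-\tfrac{\gamma}{n^\nu}(\nabla_\theta F)(\Theta_{n-1},X_n),
\qquad
e_n(X)=\big(\E|\Theta_n-\vartheta|^2\big)^{1/2}.
\end{equation}
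Then the following holds.
\begin{enumerate}[(i)]
\item For every $\mu\in\mathcal P_p$ there are a stationary ergodic $X\in\cS(\mu)$ and $C<\infty$ such that, for all $n\in\N$,
\begin{equation}
e_n(X)\le Cn^{-\min\{r,\nu\}}\ln(n+1).
\end{equation}
\item For every $\mu\in\mathcal P_p$ there is $C<\infty$ such that, for all $n\in\N$,
\begin{equation}
\inf\nolimits_{X\in\cS(\mu)}e_n(X)\le Cn^{-r}\ln(n+1).
\end{equation}
\item There are $\mu\in\mathcal P_p$ and $c>0$ such that, for all $X\in\cS(\mu)$ and $n\in\N$,
\begin{equation}\label{eq:lb1}
\max\{e_n(X),e_{n+1}(X)\}\ge \frac{c\,n^{-\min\{r,\nu\}}}{\ln(n+1)}
\end{equation}
and, unless $\nu=1$ and $\gamma\alpha$ is an integer smaller than $(p-1)/2$,
\begin{equation}\label{eq:lb2}
e_n(X)\ge \frac{c\,n^{-r}}{\ln(n+1)}.
\end{equation}
\end{enumerate}
\end{theorem}

There are three regimes. For $p=2$, the moment assumption of \cite{JW}, the number $r$ is the rate for independent samples. Hence there is a square integrable distribution for which no coupling improves the exponents of \cite{JW}. For $2<p\le3$ the exponent $1/2$ in the formulas of \cite{JW} is replaced by $(p-1)/2$, and it does not matter whether the number of steps is known in advance. For $p>3$ the rate of a single coupling no longer improves, because each step moves the iterate by about $n^{-\nu}$. A coupling designed for a given number of steps is not subject to this restriction, and for $\nu<1$ its rate grows without bound in $p$.

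The lower bounds come from distributions with a heavy tail on one side only. For these we can identify the optimal error itself. By a translation and a reflection, the next theorem applies whenever the support is bounded on one side.

\begin{theorem}\label{thm:exact}
In the notation of Theorem~\ref{thm:rates}, let $d=1$ and $\nu<1$, and let $\mu\in\mathcal P_2$ satisfy $\inf\operatorname{supp}\mu=0$ and $\int x^3\,\mu(\dd x)=\infty$. For $\eta>0$ put
\begin{equation}\label{eq:psi}
\psi(\eta)=\frac1\eta\int\!\!\int_0^{\eta x}\Big(\sqrt{y^2+4\vartheta^2}-2\vartheta\Big)\,\dd y\,\mu(\dd x).
\end{equation}
Then
\begin{equation}\label{eq:exact}
\inf_{X\in\cS(\mu)}\;\limsup_{n\to\infty}\;\frac{e_n(X)^2}{\psi(\gamma\alpha/n^\nu)}=1.
\end{equation}
\end{theorem}

If, for example, $\mu((t,\infty))\sim At^{-q}$ as $t\to\infty$ with $A>0$ and $2<q<3$, then
\begin{equation}\label{eq:pareto}
\psi(\eta)\sim A\,(2\vartheta)^{2-q}\,
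\frac{\Gamma(\frac{3-q}{2})\,\Gamma(\frac{q-2}{2})}{2\sqrt\pi\,(q-1)}\;\eta^{q-1}
\qquad\text{as }\eta\to0.
\end{equation}
The mechanism behind \eqref{eq:psi} is as follows. With $\eta=\gamma\alpha/n^\nu$, a large sample $x$ lifts the iterate by about $\eta x$. Since no sample is negative, the iterate can come down only by the factor $1-\eta$ per step. A nearly optimal coupling therefore surrounds each large sample by samples close to $0$. It starts to do so before the large sample arrives, so that the geometric mean of the iterates just before and just after the jump is about $\vartheta$.

The closest earlier results concern unweighted sums. For $d=1$, Wang and Wang \cite[Theorem~2.1, Lemma~2.4, and Proposition~2.6]{WW} construct a sequence with marginal $\mu\in\mathcal P_p$ whose centered partial sums are dominated by a random variable in $L^{p-1}$. These sums have bounded variance if $p\ge3$. Adams and Rosenblatt \cite[Theorems~1.1 and~1.2]{AR} show that every centered real function in $L^p$ is a coboundary of an ergodic transformation with a transfer function in $L^{p-1}$, and that the exponent $p-1$ is optimal. Bounded vector-valued functions are treated in \cite{BBBS}, and the same loss of one moment is classical for queues \cite{KW}. Thus the role of the third moment is not new, and for $d=1$ item~(i) of Theorem~\ref{thm:rates} is close to these works. Our contributions are item~(i) in all dimensions, the matching bounds in items~(ii) and~(iii), and Theorem~\ref{thm:exact}. We also show that the sequence in item~(i) can be chosen with conditional distributions arbitrarily close to $\mu$, and that item~(i) extends to uniformly smooth and strongly convex losses (Corollary~\ref{cor:general}).

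Our couplings are built from $\mu$ and use $\vartheta$. They show that the lower bounds are sharp and are not proposed as numerical methods. Methods which change the distribution of the individual samples, such as importance sampling, are outside our framework.

Section~\ref{sec:basic} fixes the setting and collects elementary facts. Section~\ref{sec:upper} constructs the couplings. Section~\ref{sec:lower} proves the lower bounds and ends with Theorem~\ref{thm:main}, which contains Theorems~\ref{thm:rates} and~\ref{thm:exact}.

\section{Basic properties of SGD with dependent samples}\label{sec:basic}

After stating the setting, we record those properties of the SGD process which do not depend on the coupling (Lemmas~\ref{lem:formula} and~\ref{lem:weights}). We then study the function in \eqref{eq:psi} (Lemmas~\ref{lem:Phi} and~\ref{lem:psi}).

\subsection{Setting}

We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and scalar product, $\|Z\|=(\E|Z|^2)^{1/2}$ for a random vector $Z$, and $x_+=\max\{x,0\}$. Constants $c,C\in(0,\infty)$ may change from line to line. They may depend on the fixed data, including $\mu$, but not on running indices.

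\begin{setting}\label{setting}
Let $d\in\N$, $\alpha,\gamma,\nu\in(0,\infty)$, and $\xi\in\R^d$. Let $\mu\in\mathcal P_2$ have mean $\vartheta$ and put $\sigma^2=\int|x-\vartheta|^2\,\mu(\dd x)$. Let $F$, $\cS(\mu)$, $\Theta_n$, and $e_n(X)=\|\Theta_n-\vartheta\|$ be as in Theorem~\ref{thm:rates}, and let $f(\theta)=\int F(\theta,x)\,\mu(\dd x)$. Put
\begin{equation}
\eta_n=\frac{\gamma\alpha}{n^\nu},\qquad
P_{k,n}=\prod_{l=k+1}^n(1-\eta_l),\qquad
w_{k,n}=\eta_kP_{k,n},
\end{equation}
and let $N\in\N$ be any number with $\eta_N\le1/2$. For $\rho>0$ let $R(\rho)$ be $\nu\rho$ if $\nu<1$, $\min\{\rho,\gamma\alpha\}$ if $\nu=1$, and $0$ if $\nu>1$. Let $\ell_n(\rho)=\ln(n+1)$ if $\nu=1$ and $\gamma\alpha=\rho$, and let $\ell_n(\rho)=1$ otherwise.
\end{setting}

\subsection{Formulas for the SGD process and estimates for its weights}

\begin{lemma}\label{lem:formula}
Assume Setting~\ref{setting}, and let $X\in\cS(\mu)$ and $0\le j\le n$. Then
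\begin{equation}\label{eq:formula}
\Theta_n-\vartheta=P_{j,n}(\Theta_j-\vartheta)+\sum_{k=j+1}^nw_{k,n}(X_k-\vartheta),
\qquad \sum_{k=j+1}^nw_{k,n}=1-P_{j,n}.
\end{equation}
Moreover, $\E\Theta_n-\vartheta=P_{0,n}(\xi-\vartheta)$, the supremum of $e_j$ over $\cS(\mu)$ is finite, $\vartheta$ is the unique minimizer of $f$, and $\E f(\Theta_n)-f(\vartheta)=\frac\alpha2e_n(X)^2$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:formula}]
Recursion \eqref{eq:sgd} reads $\Theta_n=(1-\eta_n)\Theta_{n-1}+\eta_nX_n$. Induction and the identity $w_{k,n}=P_{k,n}-P_{k-1,n}$ give \eqref{eq:formula}. The next two claims follow from the case $j=0$ by taking expectations and by the triangle inequality. The last two follow from $f(\theta)=\frac\alpha2(|\theta-\vartheta|^2+\sigma^2)$.
\end{proof}

The next lemma is of a standard type (cf., e.g., Chung \cite{Chung}).

\begin{lemma}\label{lem:weights}
Assume Setting~\ref{setting} and fix $j\in\N_0$, $\rho>0$, and $q\in\{1,2\}$.
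\begin{enumerate}[(i)]
\item For $n>j$, the number $|P_{j,n}|$ is at most $C\exp(-cn^{1-\nu})$ if $\nu<1$, at most $Cn^{-\gamma\alpha}$ if $\nu=1$, and at most $C$ if $\nu>1$. If $\eta_l\ne1$ for all $l>j$, then it is at least $cn^{-\gamma\alpha}$ if $\nu=1$ and at least $c$ if $\nu>1$.
\item For $n>N$,
\begin{equation}\label{eq:chung}
\Big(P_{N,n}^q+\sum_{k=N+1}^n\eta_k^{1+q\rho}P_{k,n}^q\Big)^{1/q}\le Cn^{-R(\rho)}\ell_n(\rho).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:weights}]
Item~(i) follows by summing $-\eta_l-\eta_l^2\le\ln(1-\eta_l)\le-\eta_l$ over $l>\max\{j,N\}$. It takes care of the first term in \eqref{eq:chung}. For the sum we use $\sum_{k=N+1}^n\eta_kP_{k,n}^q\le1$, which follows from \eqref{eq:formula} and already settles the case $\nu>1$. If $\nu<1$, the terms with $k>n/2$ contribute at most $(2\eta_n)^{q\rho}$ and the others at most $n\exp(-n\eta_n/2)$. If $\nu=1$, then $P_{k,n}\le C(k/n)^{\gamma\alpha}$, so the sum is at most $Cn^{-q\gamma\alpha}\sum_{k\le n}k^{q(\gamma\alpha-\rho)-1}$. In each case \eqref{eq:chung} follows.
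\end{proof}

\subsection{On the cost of a large sample}

For $b,v>0$ and $z\ge0$ we put
\begin{equation}
\Phi_b(z)=\int_0^z\!\big(\sqrt{y^2+4b^2}-2b\big)\dd y,\quad
W_b(v)=\int_b^v\frac{(y-b)^2}{y}\,\dd y,\quad
s_b(z)=\operatorname{arsinh}\frac z{2b}.
\end{equation}

\begin{lemma}\label{lem:Phi}
Let $b,v>0$, $z\ge0$, $a\ge1$, and $s=s_b(z)$. Then
\begin{enumerate}[(i)]
\item $W_b(v+z)-W_b(v)\ge\int_{-s}^sb^2(e^y-1)^2\,\dd y=\Phi_b(z)$ and
\item $a^2\Phi_b(z)\le\Phi_b(az)\le a^3\Phi_b(z)$ and $\Phi_b(z)\le a\,\Phi_{ab}(z)$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:Phi}]
The derivative of $W_b(v+z)-W_b(v)$ in $v$ is $z\big(1-\frac{b^2}{v(v+z)}\big)$. The minimum is therefore attained at $v=be^{-s}$, where $v+z=be^s$. A substitution shows that it equals the integral in item~(i). This integral vanishes at $z=0$, and its derivative in $z$ is
\begin{equation}
\frac{b^2\big[(e^s-1)^2+(1-e^{-s})^2\big]}{2b\cosh s}=2b(\cosh s-1)=\Phi_b'(z).
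\end{equation}
This proves item~(i). Item~(ii) follows from $\Phi_b'(z)=z^2/(\sqrt{z^2+4b^2}+2b)$.
\end{proof}

\begin{lemma}\label{lem:psi}
Under the hypotheses of Theorem~\ref{thm:exact}, the function $\psi$ is positive and finite, $\psi(\eta)\le\psi(a\eta)\le a^2\psi(\eta)$ for $a\ge1$, and $\eta^2=o(\psi(\eta))$ as $\eta\to0$. If $\mu((t,\infty))\sim At^{-q}$ with $A>0$ and $2<q<3$, then \eqref{eq:pareto} holds.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:psi}]
We have $\vartheta>0$ and $\psi(\eta)=\eta^{-1}\int\Phi_\vartheta(\eta x)\,\mu(\dd x)$. The first two claims follow from $0<\Phi_\vartheta(z)\le z^2/2$ for $z>0$ and from Lemma~\ref{lem:Phi}(ii). Since $\Phi_\vartheta(z)/z^3\to1/(12\vartheta)$ as $z\to0$, Fatou's lemma gives $\psi(\eta)/\eta^2\to\infty$. Under the tail assumption, dominated convergence and integration by parts yield
\begin{equation}
\begin{split}
\frac{\psi(\eta)}{\eta^{q-1}}=\int_0^\infty\Phi_\vartheta'(z)\,\frac{\mu((z/\eta,\infty))}{\eta^{q}}\,\dd z
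&\longrightarrow A\int_0^\infty\Phi_\vartheta'(z)z^{-q}\,\dd z\\
&=\frac{A(2\vartheta)^{2-q}}{q-1}\int_0^\infty\frac{u^{2-q}}{\sqrt{1+u^2}}\,\dd u.
\end{split}
\end{equation}
The last integral is a beta integral with value $\Gamma(\frac{3-q}2)\Gamma(\frac{q-2}2)/(2\sqrt\pi)$.
\end{proof}

\section{Upper error estimates for coupled samples}\label{sec:upper}

Subsection~\ref{sub:tools} provides two tools. We use them in Subsection~\ref{sub:anytime} to construct one coupling for all steps, and in Subsection~\ref{sub:horizon} to construct a coupling for a given number of steps. Subsection~\ref{sub:refined} contains the upper bound of Theorem~\ref{thm:exact}.

\subsection{Tilted distributions and Lyapunov functions}\label{sub:tools}

\subsubsection{On a family of tilted distributions}

\begin{lemma}\label{lem:tilt}
Let $\mu\in\mathcal P_2$ have mean $0$, let $E$ be the linear span of its support, and let $\delta\in(0,1)$. Then there are $\kappa>0$ and a measurable $\chi\colon E\to E$ with $|\chi|\le\delta$ such that, for all $u\in E$ with $|u|\le1$,
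\begin{equation}
\mu_u(\dd z)=\big(1-\langle u,\chi(z)\rangle\big)\,\mu(\dd z)
\end{equation}
is a probability measure with mean $-\kappa u$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:tilt}]
The covariance matrix of $\mu$ is positive definite on $E$. Hence so is $A=\int_{|z|\le K}zz^{\top}\mu(\dd z)$ for large $K$. Put
$\chi(z)=\kappa A^{-1}\big(z\one_{\{|z|\le K\}}-\int_{|y|\le K}y\,\mu(\dd y)\big)$,
with $\kappa$ so small that $|\chi|\le\delta$. Then $\int\chi\,\dd\mu=0$ and $\int z\langle u,\chi(z)\rangle\,\mu(\dd z)=\kappa u$, which proves the claim.
\end{proof}

Note that $\mu_u\le2\mu$ and that $\mu_u$ is affine in $u$. In particular, a random vector with conditional distribution $\mu_U$ has distribution exactly $\mu$ whenever $\E U=0$.

\subsubsection{On a family of Lyapunov functions}

\begin{lemma}\label{lem:V}
Let $q\ge2$. For $M>0$, $t\ge0$, and $y\in\R^d$ put
\begin{equation}
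h_M(t)=\min\{1,t/M\}^{q-2},\qquad g_M(t)=t\,h_M(t),\qquad V_M(y)=\int_0^{|y|}g_M(t)\,\dd t,
\end{equation}
where $0^0=1$. Then, for all $y,z\in\R^d$ and $M'\ge M$,
\begin{enumerate}[(i)]
\item $V_M(y+z)\le V_M(y)+\langle\nabla V_M(y),z\rangle+q2^q|z|^2\big(h_M(|y|)+h_M(|z|)\big)$,
\item $|y|^2\le M^2+2V_M(y)$ and $V_M(y)\le V_{M'}(y)+q(M'-M)g_M(|y|)$, and
\item for every integrable random vector $S$ with $\E S=0$, the random vector $G=\nabla V_M(S)$ satisfies $\E|G|\le3\,\E|G-\E G|$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:V}]
The gradient $\nabla V_M(y)=h_M(|y|)y$ is continuous. For $|y|\notin\{0,M\}$, each eigenvalue of the Hessian is $h_M(|y|)$ or $g_M'(|y|)$ and is thus at most $(q-1)h_M(|y|)$. Taylor's formula and the inequality $h_M(s+t)\le2^{q-2}(h_M(s)+h_M(t))$ give item~(i).

The first claim in item~(ii) holds because $g_M(t)=t$ for $t\ge M$. Next, $h_{M'}\ge(M/M')^{q}h_M$ implies $g_M-g_{M'}\le q(1-M/M')g_M$. As $g_M-g_{M'}$ vanishes on $[M',\infty)$ and $g_M$ is increasing, integration gives the second claim.

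For item~(iii) we may assume that $\E G\ne0$. Write $\E G=av$ with $a>0$ and $|v|=1$, and choose $t>0$ with $g_M(t)=a$. We claim that, for all $y\in\R^d$,
\begin{equation}\label{eq:pointwise}
|\nabla V_M(y)-av|\ge\tfrac a2\big(1-\langle y,v\rangle/t\big).
\end{equation}
Let first $|y|\le t$. The left side is at least $a-h_M(|y|)\langle y,v\rangle$. This is at least $a(1-\langle y,v\rangle/t)$ if $\langle y,v\rangle\ge0$, and at least $a$ otherwise. Both bounds imply \eqref{eq:pointwise}. Let now $|y|>t$. Then $\nabla V_M(y)=as\,y/|y|$ with $s\ge|y|/t>1$. Since $s\mapsto\big|s\,y/|y|-v\big|$ is nondecreasing on $[1,\infty)$, the left side is at least $a|y/t-v|$, which again implies \eqref{eq:pointwise}. Taking $y=S$ and expectations gives $\E|G-\E G|\ge a/2$. Item~(iii) now follows from $\E|G|\le\E|G-\E G|+a$.
\end{proof}

\subsection{Upper error estimates for an unknown number of steps}\label{sub:anytime}

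We bias each sample slightly against the running sum, as is done in online thinning \cite{DFGR} and in the self-balancing walk \cite{ALS}. With the tilts of Lemma~\ref{lem:tilt}, stationarity then forces the marginal distribution to be exactly $\mu$.

\subsubsection{Stationary sequences with small partial sums}

\begin{prop}\label{prop:stationary}
Let $\mu\in\mathcal P_2$ have mean $0$ and let $\delta\in(0,1)$. Then there is a stationary ergodic $Z\in\cS(\mu)$ such that the conditional distribution of $Z_n$ given $Z_1,\dots,Z_{n-1}$ has a $\mu$-density with values in $[1-\delta,1+\delta]$ and such that, for all $m\in\N$,
\begin{equation}\label{eq:partial}
\|Z_1+\dots+Z_m\|\le CT_m,\qquad T_m^2=1+\int|z|^2\min\{|z|,m\}\,\mu(\dd z).
\end{equation}
If $\mu\in\mathcal P_p$ with $p\ge2$ and $\rho=\min\{1,(p-1)/2\}$, then $T_m\le Cm^{1-\rho}$.
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:stationary}]
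We use the notation of Lemma~\ref{lem:tilt} and put $\sigma^2=\int|z|^2\mu(\dd z)$ and $u(y)=y/\max\{1,|y|\}$. Consider the Markov chain $Y_n=Y_{n-1}+Z_n$ on $E$ in which $Z_n$ has conditional distribution $\mu_{u(Y_{n-1})}$ given $\mathcal F_{n-1}=\sigma(Y_0,\dots,Y_{n-1})$. The chain is Feller by dominated convergence, and
\begin{equation}
\E\big[|Y_n|^2\,\big|\,\mathcal F_{n-1}\big]\le|Y_{n-1}|^2-2\kappa(|Y_{n-1}|-1)+2\sigma^2.
\end{equation}
For $Y_0=0$ this gives $\frac1n\sum_{k=0}^{n-1}\E|Y_k|\le1+\sigma^2/\kappa$. We use two standard facts (cf., e.g., \cite[Chapter~4]{BH}): weak limit points of the time-averaged distributions of a Feller chain are invariant, and every invariant probability measure is a mixture of ergodic ones. They yield an ergodic invariant probability measure with a finite first moment. From now on $Y_0$ has this distribution. Then $Z$ is stationary and ergodic, and $-\kappa\,\E u(Y_0)=\E Y_1-\E Y_0=0$. Hence $Z\in\cS(\mu)$. The claim on the densities follows from $|\chi|\le\delta$.

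Fix $m$, put $A^2=\E\min\{|Y_0|,m\}^2$, and let $V_m$ be as in Lemma~\ref{lem:V} with $q=3$. The difference $V_m(Y_1)-V_m(Y_0)$ is bounded in modulus by the integrable random variable $|Z_1|(|Y_0|+|Z_1|)$. It has mean $0$, by dominated convergence applied to $\min\{V_m(Y_1),K\}-\min\{V_m(Y_0),K\}$ as $K\to\infty$. Moreover, $m\langle\nabla V_m(y),u(y)\rangle\ge\min\{|y|,m\}^2-1$. Lemma~\ref{lem:V}(i) therefore gives
\begin{equation}
\kappa(A^2-1)\le C\,\E\big[|Z_1|^2\big(\min\{|Y_0|,m\}+\min\{|Z_1|,m\}\big)\big]\le C(A+T_m^2).
\end{equation}
It follows that $A\le CT_m$.

Let $\operatorname{pr}$ be the nearest point projection onto the closed ball of radius $m$ around $0$, and put $H_n=Z_n-\operatorname{pr}(Y_n)+\operatorname{pr}(Y_{n-1})$. Then
\begin{equation}
|H_n|\le2|Z_n|\big(\one_{\{|Y_{n-1}|>m/2\}}+\one_{\{|Z_n|>m/2\}}\big).
\end{equation}
We have $\P(|Y_0|>m/2)\le4A^2/m^2$ as well as $\int_{|z|>m/2}|z|^2\mu(\dd z)\le2T_m^2/m$ and $\int_{|z|>m/2}|z|\,\mu(\dd z)\le2\sigma^2/m$. Together with $\mu_u\le2\mu$, these bounds show that $\|H_n\|\le CT_m/\sqrt m$ and $\|\E[H_n|\mathcal F_{n-1}]\|\le CT_m/m$. Since the martingale differences $H_n-\E[H_n|\mathcal F_{n-1}]$ are orthogonal,
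\begin{equation}
\|Z_1+\dots+Z_m\|\le2A+\sqrt m\,\|H_1\|+m\,\|\E[H_1|\mathcal F_0]\|\le CT_m.
\end{equation}
The last claim follows from $\min\{|z|,m\}\le|z|^{2\rho-1}m^{2-2\rho}$ and $2\rho+1\le p$.
\end{proof}

\subsubsection{From partial sums to errors of the SGD process}

The principle that small partial sums of the gradient noise lead to small errors is well known (cf., e.g., \cite{LP,LMD}). We prove the version which we need, and we allow general losses.

\begin{lemma}\label{lem:transfer}
Assume Setting~\ref{setting} and let $\rho\in(0,1]$ and $L\ge\alpha$. Let $\mathbb X$ be a Polish space and let $G\colon\R^d\times\mathbb X\to\R$ be measurable, with every $G(\cdot,x)$ being $\alpha$-strongly convex and having an $L$-Lipschitz gradient. Let $\theta_*\in\R^d$ and let $X_n$, $n\in\N$, be $\mathbb X$-valued random variables such that $Z_n=-\nabla_\theta G(\theta_*,X_n)$ satisfies
\begin{equation}\label{eq:hyp}
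\|Z_{j+1}+\dots+Z_{j+m}\|\le Cm^{1-\rho}\qquad\text{for all }j\in\N_0,\ m\in\N.
\end{equation}
Put $\Xi_0=\xi$ and $\Xi_n=\Xi_{n-1}-\gamma n^{-\nu}\nabla_\theta G(\Xi_{n-1},X_n)$. Then $\|\Xi_n-\theta_*\|\le Cn^{-R(\rho)}\ell_n(\rho)$ for all $n\in\N$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
Write $\gamma_n=\gamma n^{-\nu}$ and enlarge $N$ so that $\gamma_NL\le1$. All $\Xi_n$ are square integrable. For $n>N$ the map $\theta\mapsto\theta-\gamma_n\nabla_\theta G(\theta,x)$ is $(1-\eta_n)$-Lipschitz. Hence $\|\Xi_n-\theta_*\|\le\|\Xi_{n-1}-\theta_*\|+C\gamma_n$, which settles the case $\nu>1$.

Let $\nu\le1$ and put $D_0=0$ and $D_n=(1-n^{-\nu})D_{n-1}+n^{-\nu}Z_n$. For fixed $n$ we have $D_n=\sum_{k=1}^na_kZ_k$ with $a_k=k^{-\nu}\prod_{l=k+1}^n(1-l^{-\nu})$. These weights sum to $1$, and they are nondecreasing because $a_{k-1}/a_k=(k^\nu-1)/(k-1)^\nu\le1$ for $k\ge2$. Put $a_0=0$ and $\Delta_k=a_k-a_{k-1}$. Then $D_n=\sum_k\Delta_k(Z_k+\dots+Z_n)$, $\sum_k\Delta_k=n^{-\nu}$, and $\sum_k\Delta_k(n-k+1)=1$. By \eqref{eq:hyp} and H\"older's inequality,
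\begin{equation}\label{eq:D}
\|D_n\|\le C\sum_{k=1}^n\Delta_k(n-k+1)^{1-\rho}\le Cn^{-\nu\rho}.
\end{equation}
The process $\tilde\Xi_n=\Xi_n-\gamma D_n$ satisfies
\begin{equation}
\tilde\Xi_n=\tilde\Xi_{n-1}-\gamma_n\big[\nabla_\theta G(\Xi_{n-1},X_n)-\nabla_\theta G(\theta_*,X_n)\big]+\gamma_nD_{n-1}.
\end{equation}
Replacing $\Xi_{n-1}$ by $\tilde\Xi_{n-1}$ changes the bracket by at most $L\gamma|D_{n-1}|$. Thus, for $n>N$,
\begin{equation}
\|\tilde\Xi_n-\theta_*\|\le(1-\eta_n)\|\tilde\Xi_{n-1}-\theta_*\|+C\eta_n^{1+\rho}.
\end{equation}
We iterate this inequality, apply Lemma~\ref{lem:weights}(ii) with $q=1$, and use \eqref{eq:D} once more to obtain the claim.
\end{proof}

\begin{cor}\label{cor:general}
Assume Setting~\ref{setting}, let $p\ge2$ and $\rho=\min\{1,(p-1)/2\}$, and let $\mathbb X$, $G$, and $\theta_*$ be as in Lemma~\ref{lem:transfer}. Let $\lambda$ be a probability measure on $\mathbb X$ under which $\nabla_\theta G(\theta_*,\cdot)$ has mean $0$ and a finite $p$-th moment. Then there is a stationary ergodic sequence $(X_n)$ with marginal $\lambda$ for which the process $\Xi$ of Lemma~\ref{lem:transfer} satisfies $\|\Xi_n-\theta_*\|\le Cn^{-R(\rho)}\ell_n(\rho)$ for all $n\in\N$.
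\end{cor}

\begin{proof}[Proof of Corollary~\ref{cor:general}]
Let $Z$ be given by Proposition~\ref{prop:stationary} for the distribution of $-\nabla_\theta G(\theta_*,\cdot)$ under $\lambda$. With the help of an independent i.i.d.\ uniform sequence, draw $X_n$ from $\lambda$ conditioned on $-\nabla_\theta G(\theta_*,\cdot)=Z_n$. Then $(X_n)$ is a factor of the product of an ergodic and an i.i.d.\ sequence, so it is stationary and ergodic. Lemma~\ref{lem:transfer} gives the estimate.
\end{proof}

\subsection{Upper error estimates for a known number of steps}\label{sub:horizon}

We now choose the samples backwards in time. The earlier samples then correct the error made by the later ones. This works for arbitrary positive weights.

\subsubsection{On weighted sums with prescribed marginals}

\begin{prop}\label{prop:weighted}
Let $p\ge2$ and let $\mu\in\mathcal P_p$ have mean $0$. Then there is $C$, depending only on $\mu$ and $p$, with the following property. For all $J\in\N$ and $w_0,\dots,w_J>0$ there are random vectors $Z_1,\dots,Z_J$, each with distribution $\mu$, such that
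\begin{equation}\label{eq:weighted}
\Big\|\sum_{k=1}^Jw_kZ_k\Big\|^2\le C\Big(w_0^2+\sum_{k=1}^J\frac{w_k^p}{(w_0+\dots+w_{k-1})^{p-2}}\Big).
\end{equation}
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:weighted}]
We use Lemma~\ref{lem:tilt} with $\delta=1/2$ and Lemma~\ref{lem:V} with $q=p$, and we first describe a single step. Let $w,M>0$, let $S$ be a centered square integrable random vector in $E$, and put $G=\nabla V_M(S)$. Let $U'=(G-\E G)/|G-\E G|$, with $0/0=0$, and let $U=(U'-\E U')/2$. Then $|U|\le1$ and $\E U=0$, and Lemma~\ref{lem:V}(iii) gives
\begin{equation}
\E\langle G,U\rangle=\tfrac12\E|G-\E G|\ge\tfrac16\E g_M(|S|).
\end{equation}
Draw $Z$ with conditional distribution $\mu_U$ given everything constructed so far. Then $Z$ has distribution $\mu$, and Lemma~\ref{lem:V}(i) yields
\begin{equation}
\E V_M(S+wZ)\le\E V_M(S)-\tfrac{\kappa w}6\,\E g_M(|S|)+C_1w^2\,\E h_M(|S|)+C_1w^pM^{2-p},
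\end{equation}
where $C_1$ depends only on $\mu$ and $p$. The number $C_1w^2h_M(t)$ is at most $\frac{\kappa w}{12}g_M(t)$ if $t\ge12C_1w/\kappa$, and at most $Cw^pM^{2-p}$ otherwise. With $M'=M+\frac{\kappa w}{12p}$, Lemma~\ref{lem:V}(ii) therefore shows that
\begin{equation}\label{eq:step}
\begin{split}
\E V_M(S+wZ)&\le\E V_M(S)-\tfrac{\kappa w}{12}\,\E g_M(|S|)+Cw^pM^{2-p}\\
&\le\E V_{M'}(S)+Cw^pM^{2-p}.
\end{split}
\end{equation}

Now put $M_k=\frac\kappa{12p}(w_0+\dots+w_{k-1})$ and $S_{J+1}=0$. For $k=J,\dots,1$ let $Z_k$ be obtained from this step with $(S,w,M)=(S_{k+1},w_k,M_k)$, and put $S_k=S_{k+1}+w_kZ_k$. Here $M'=M_{k+1}$, so \eqref{eq:step} telescopes to $\E V_{M_1}(S_1)\le C\sum_kw_k^pM_k^{2-p}$. As $|S_1|^2\le M_1^2+2V_{M_1}(S_1)$, this proves \eqref{eq:weighted}.
\end{proof}

\subsubsection{Application to the SGD process}

\begin{cor}\label{cor:horizon}
Assume Setting~\ref{setting} with $\mu\in\mathcal P_p$, $p\ge2$, and let $\rho=(p-1)/2$. Then $\inf_{X\in\cS(\mu)}e_n(X)\le Cn^{-R(\rho)}\ell_n(\rho)$ for all $n\in\N$.
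\end{cor}

\begin{proof}[Proof of Corollary~\ref{cor:horizon}]
We may assume that $n>N$. Choose $X_{N+1}-\vartheta,\dots,X_n-\vartheta$ according to Proposition~\ref{prop:weighted}, with $w_0=P_{N,n}$ and the weights $w_{N+1,n},\dots,w_{n,n}$. Draw all other samples independently from $\mu$. Since $P_{N,n}+\sum_{i=N+1}^{k-1}w_{i,n}=P_{k-1,n}\ge P_{k,n}/2$, formulas \eqref{eq:formula} and \eqref{eq:weighted} give
\begin{equation}
e_n(X)^2\le C\Big(P_{N,n}^2+\sum_{k=N+1}^n\eta_k^pP_{k,n}^2\Big).
\end{equation}
Lemma~\ref{lem:weights}(ii) with $q=2$ finishes the proof.
\end{proof}

\subsection{Refined upper error estimates for nonnegative samples}\label{sub:refined}

In Proposition~\ref{prop:upperexact} we prescribe a path of the iterate around each large sample. Lemma~\ref{lem:intervals} places these paths in time without overlap, and Lemma~\ref{lem:bounded} removes the noise of the other samples. Both lemmas are elementary. The second is the classical countermonotonic rearrangement (cf., e.g., \cite{Rue}, and \cite[Corollary~2.3]{WW} for identical distributions).

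\subsubsection{On random families of disjoint intervals}

\begin{lemma}\label{lem:intervals}
Let $\Lambda$ be a measure on a standard Borel space $\mathcal J$. Let $I$ be a measurable map from $\mathcal J$ to the nonempty finite intervals of $\N$ such that $\Lambda(k\in I)<1$ for all $k\in\N$. Then there is a random countable set $\Pi\subseteq\mathcal J$ such that the intervals $I(\iota)$, $\iota\in\Pi$, are pairwise disjoint and $\E\sum_{\iota\in\Pi}\varphi(\iota)=\int\varphi\,\dd\Lambda$ for all measurable $\varphi\ge0$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:intervals}]
Put $p_k=1-\Lambda(\min I<k\le\max I)$, so that $p_k>\Lambda(\min I=k)$. Go through $k=1,2,\dots$. If no interval selected so far contains $k$, select at most one point according to the subprobability measure $\Lambda(\,\cdot\cap\{\min I=k\})/p_k$. The selected intervals are disjoint. If the points selected before step $k$ have intensity $\Lambda$ on $\{\min I<k\}$, then, by disjointness, $k$ is uncovered with probability $p_k$. The point selected at step $k$ thus has intensity $\Lambda$ on $\{\min I=k\}$, and the claim follows by induction.
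\end{proof}

\subsubsection{On partial sums of bounded random variables}

\begin{lemma}\label{lem:bounded}
Let $K>0$. Every sequence of centered distributions on $\R$, each supported in an interval of length $K$, has a coupling all of whose partial sums lie in $[-K,K]$ almost surely. The coupling can be chosen to depend measurably on the distributions.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:bounded}]
Suppose that the current partial sum $T$ is supported in an interval of length $K$. By the distributional transform, which uses one new independent uniform variable, we can write $T=Q(U)$ almost surely, where $Q$ is the quantile function of $T$ and $U$ is uniform on $(0,1)$. Let the next term be $\tilde Q(1-U)$, where $\tilde Q$ is the next quantile function. The map $u\mapsto Q(u)+\tilde Q(1-u)$ is the sum of a nondecreasing and a nonincreasing function, each of oscillation at most $K$. Its oscillation is therefore at most $K$. By induction, every partial sum is supported in an interval of length $K$. Being centered, it lies in $[-K,K]$. All operations used are measurable in the distributions.
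\end{proof}

\subsubsection{Couplings which anticipate the large samples}

\begin{prop}\label{prop:upperexact}
Assume Setting~\ref{setting} and the hypotheses of Theorem~\ref{thm:exact}, and let $\varepsilon\in(0,1/2)$. Then there is $X\in\cS(\mu)$ with
\begin{equation}
\limsup_{n\to\infty}\frac{e_n(X)^2}{\psi(\eta_n)}\le\frac{(1+\varepsilon)^7}{1-\varepsilon}.
\end{equation}
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:upperexact}]
\emph{Step 1: Parameters.}
Put $B=(1-\varepsilon)\vartheta$ and choose $A>0$ with $e^{-A}\le2\varepsilon\sinh A$. Since $\nu<1$, we can enlarge $N$ so that $\beta_k=(1-\eta_k)\eta_{k-1}/\eta_k$ lies in $(0,1]$ for all $k>N$. As $w_{k-1,n}=\beta_kw_{k,n}$, the weights $w_{k,n}$ are then nondecreasing in $k\in\{N,\dots,n\}$. For $k\ge N$ put $t_k=-\ln P_{N,k}$, so that $t_k-t_{k-1}\ge\eta_k$ for $k>N$.

Let $\pi_0=\mu([0,\varepsilon\vartheta/2])>0$ and $\delta=\pi_0\varepsilon\vartheta/2$. Let $\lambda$ be $\mu$ conditioned on $[0,\varepsilon\vartheta/2]$ and let $a$ be its mean. For large $K\ge2\vartheta$ let $\mu^K$ be $\mu$ conditioned on $[0,K]$, let $\vartheta_K>a$ be its mean, and put
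\begin{equation}
\lambda_m=\mu^K+\frac{\vartheta_K-m}{\vartheta_K-a}\,(\lambda-\mu^K),\qquad
\pi=\mu((K,\infty)),\qquad \tau=\int_{(K,\infty)}x\,\mu(\dd x).
\end{equation}
Since $\mu^K\ge\pi_0\lambda$, the measure $\lambda_m$ is a probability measure on $[0,K]$ with mean $m$ whenever $a\le m\le\vartheta_K+\pi_0(\vartheta_K-a)$. We fix $K$ so large that this range contains $[\vartheta-B-\delta,\vartheta+\delta]$ and that $28\tau\le\delta$, $6\tau<B$, and $\pi\le1/4$.

\emph{Step 2: The path around one large sample.}
Let $j>N$, $x>K$, and $z=\eta_jx$. Define $s^-$ and $s^+$ by
\begin{equation}
s^-=\min\{s_B(z),A,t_{j-1}-t_N\},\qquad
Be^{s^+}=(1-\eta_j)Be^{-s^-}+\eta_j(x-\vartheta+B).
\end{equation}
From $s^-\le z/(2B)$, $x>2\vartheta$, and $B\le\vartheta$ we get
\begin{equation}\label{eq:splus}
B<B+\eta_j(x/2-\vartheta)\le Be^{s^+}\le Be^{-s^-}+z.
\end{equation}
Put
\begin{equation}
B+D_k(j,x)=\begin{cases}
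\min\{B,\,B\exp(-s^-+t_{j-1}-t_k)\} &\colon N\le k<j\\
\max\{B,\,B\exp(s^++t_j-t_k)\} &\colon k\ge j,
\end{cases}
\end{equation}
and for $k>N$ define $u_k(j,x)$ by
\begin{equation}\label{eq:control}
D_k(j,x)=(1-\eta_k)D_{k-1}(j,x)+\eta_ku_k(j,x).
\end{equation}
Then $D_N(j,x)=0$ and $u_j(j,x)=x-\vartheta$. For $k\ne j$, the number $\eta_k(u_k(j,x)+B)$ has the form $\min\{B,y\}-\min\{(1-\eta_k)B,y\}$, or the same form with maxima. Hence $u_k(j,x)\in[-B,0]$ for $k\ne j$. The set
\begin{equation}
I(j,x)=\{k>N\colon D_k(j,x)\ne0\text{ or }D_{k-1}(j,x)\ne0\}
\end{equation}
is a finite interval which contains $j$ and $j+1$, and $u_k(j,x)=0$ outside it.

Suppose that $D_k(j,x)\neq0$. If $k<j$, then $(j-1-k)\eta_j\le t_{j-1}-t_k<s^-$, so $j-1-k<x/(2B)$. If $k\ge j$, the monotonicity of the weights gives $1-P_{j,k}\ge(k-j)\eta_jP_{j,k}$. Therefore
\begin{equation}
1+(k-j)\eta_j\le e^{t_k-t_j}<e^{s^+}\le1+\eta_jx/B,
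\end{equation}
so $k-j<x/B$. For given $k$ and $x$ there are thus at most $3x/B$ indices $j$ with $D_k(j,x)\ne0$. Let $\Lambda$ be the product of the counting measure on $\{j>N\}$ and the restriction of $\mu$ to $(K,\infty)$. We conclude that $\Lambda(k\in I)\le6\tau/B<1$ for all $k$.

\emph{Step 3: The coupling.}
Let $\Pi$ be given by Lemma~\ref{lem:intervals}. Let $D_k$ and $u_k$ be the sums of $D_k(j,x)$ and $u_k(j,x)$ over $(j,x)\in\Pi$. Each of these sums has at most one nonzero term. Let $J_k=1$ if $\Pi$ contains a point $(k,x)$, and let $J_k=0$ otherwise. For $k>N$ we have $\E J_k=\pi$, $J_kJ_{k-1}=0$, and $\E|u_k|\le\tau+B\Lambda(k\in I)\le7\tau$. Define real numbers $c_k$ by $c_N=0$ and
\begin{equation}
\E u_k+(1-\pi)c_k+\pi\beta_kc_{k-1}=0\qquad(k>N).
\end{equation}
Since $\pi\le1/4$, induction gives $|c_k|\le14\tau\le\delta/2$. For $k>N$ put
\begin{equation}\label{eq:means}
m_k=\vartheta+u_k+c_k-c_kJ_k+\beta_kc_{k-1}J_{k-1}.
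\end{equation}
Then $\E m_k=\vartheta$. Moreover, $m_k=x$ if $(k,x)\in\Pi$, and $m_k\in[\vartheta-B-\delta,\vartheta+\delta]$ if $J_k=0$.

Conditionally on $\Pi$, let $X_k=m_k$ if $J_k=1$, and let $X_k$ have distribution $\lambda_{m_k}$ if $J_k=0$. By Lemma~\ref{lem:bounded} we can couple these variables so that
\begin{equation}\label{eq:bounded}
\Big|\sum_{k=N+1}^n(X_k-m_k)\Big|\le K\qquad\text{for all }n>N.
\end{equation}
The event $\{J_k=1\}$ contributes the restriction of $\mu$ to $(K,\infty)$ to the distribution of $X_k$. Since $\E[m_k|J_k=0]=(\vartheta-\tau)/(1-\pi)=\vartheta_K$ and $\lambda_m$ is affine in $m$, the event $\{J_k=0\}$ contributes $(1-\pi)\mu^K$. Hence $X_k$ has distribution $\mu$. Drawing $X_1,\dots,X_N$ independently from $\mu$, we obtain $X\in\cS(\mu)$.

By \eqref{eq:formula}, \eqref{eq:control}, \eqref{eq:means}, and $\beta_kw_{k,n}=w_{k-1,n}$,
\begin{equation}
\Theta_n-\vartheta=D_n+\sum_{k=N+1}^nw_{k,n}c_k-\eta_nc_nJ_n+\sum_{k=N+1}^nw_{k,n}(X_k-m_k)+P_{N,n}(\Theta_N-\vartheta).
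\end{equation}
The first sum is deterministic. The second is at most $2K\eta_n$ in modulus, by \eqref{eq:bounded}, summation by parts, and the monotonicity of the weights. By Lemma~\ref{lem:weights}(i), the standard deviation of $\Theta_n$ is thus at most $\|D_n\|+O(\eta_n)$, and the bias $P_{0,n}(\xi-\vartheta)$ is $O(\eta_n)$. Consequently,
\begin{equation}\label{eq:reduce}
e_n(X)\le\|D_n\|+O(\eta_n),\qquad
\|D_n\|^2=\sum_{j>N}\int_{(K,\infty)}D_n(j,x)^2\,\mu(\dd x).
\end{equation}

\emph{Step 4: The error.}
Let $n$ be large. The terms with $j>(1+\varepsilon)n$ in \eqref{eq:reduce} vanish, because $t_{j-1}-t_n\ge A\ge s^-$. For $j<n/(1+\varepsilon)$, inequality \eqref{eq:splus} gives $0\le D_n(j,x)\le(B+x)\exp(-cn^{1-\nu})$. These terms contribute $O(\eta_n^2)$ in total.

For the remaining $j$ we have $t_{j-1}-t_N\ge A$, so $s^-=\min\{s_B(z),A\}$. If $s^-=s_B(z)$, then \eqref{eq:splus} gives $s^+\le s_B(z)$. Otherwise $z\ge2B\sinh A$, and \eqref{eq:splus} gives $Be^{s^+}\le(1+\varepsilon)z$, so $s^+\le s_B((1+\varepsilon)z)$. As $\eta_j\le(1+\varepsilon)\eta_n$, in both cases
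\begin{equation}
\max\{s^-,s^+\}\le s:=s_B\big((1+\varepsilon)^2\eta_nx\big).
\end{equation}
Moreover, $t_k-t_{k-1}\ge h:=\eta_n/(1+\varepsilon)$ for $N<k\le(1+\varepsilon)n$. Consider the nonincreasing functions $\varphi_\pm(y)=B^2(e^{\pm(s-y)_+}-1)^2$, $y\ge0$. Then $D_n(j,x)^2$ is at most $\varphi_+((n-j)h)$ if $j\le n$, and at most $\varphi_-((j-1-n)h)$ if $j>n$. By Lemma~\ref{lem:Phi}, the sum over the remaining $j$ is at most
\begin{equation}
\begin{split}
\varphi_+(0)+\varphi_-(0)+\frac1h\int_0^\infty(\varphi_++\varphi_-)(y)\,\dd y
&\le C\eta_n^2x^2+\frac1h\,\Phi_B\big((1+\varepsilon)^2\eta_nx\big)\\
&\le C\eta_n^2x^2+\frac{(1+\varepsilon)^7}{1-\varepsilon}\cdot\frac{\Phi_\vartheta(\eta_nx)}{\eta_n}.
\end{split}
\end{equation}
We integrate with respect to $\mu$ and insert the result into \eqref{eq:reduce}. Since $\eta_n^2=o(\psi(\eta_n))$ by Lemma~\ref{lem:psi}, the proposition follows.
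\end{proof}

\section{Lower error estimates for all couplings}\label{sec:lower}

Subsection~\ref{sub:lbrates} shows that the rates of Section~\ref{sec:upper} are optimal in the worst case, apart from the exception in Theorem~\ref{thm:rates}(iii). Subsection~\ref{sub:lbexact} proves the lower bound of Theorem~\ref{thm:exact}. Subsection~\ref{sub:main} puts the upper and lower estimates together.

\subsection{Lower error estimates under a moment assumption}\label{sub:lbrates}

\subsubsection{Errors due to single large samples}

A very large value of one nonnegative variable cannot be offset by the others. This observation also underlies the convex order bounds for sums with given marginals (cf., e.g., \cite{BJW}).

\begin{lemma}\label{lem:super}
Assume Setting~\ref{setting} with $d=1$ and $\mu([0,\infty))=1$, and let $j=\min\{i\in\N_0\colon\eta_{i+1}\le1\}$. Then there is $C$ such that, for all $X\in\cS(\mu)$ and $n>j$,
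\begin{equation}\label{eq:super}
e_n(X)\ge\Big(\sum_{k=j+1}^n\int(w_{k,n}x-\vartheta)_+^2\,\mu(\dd x)\Big)^{1/2}-CP_{j,n}.
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:super}]
The weights $w_{j+1,n},\dots,w_{n,n}$ are nonnegative and sum to at most $1$. The function $y\mapsto(y-\vartheta)_+^2$ is convex and vanishes at $0$, so it is superadditive on $[0,\infty)$. Hence, almost surely,
\begin{equation}
\Big(\sum_{k=j+1}^nw_{k,n}(X_k-\vartheta)\Big)^2\ge\Big(\sum_{k=j+1}^nw_{k,n}X_k-\vartheta\Big)_+^2\ge\sum_{k=j+1}^n(w_{k,n}X_k-\vartheta)_+^2.
\end{equation}
Taking expectations and applying Lemma~\ref{lem:formula} proves \eqref{eq:super}.
\end{proof}

\subsubsection{Combination of the sources of error}

\begin{prop}\label{prop:lower}
Let $p\ge2$, let $v\in\R^d$ be a unit vector, and let $Y\ge0$ be a random variable with $\P(Y>t)=(1+t)^{-p}(\ln(e+t))^{-2}$ for $t\ge0$. Assume Setting~\ref{setting} with $\mu$ the distribution of $\xi+Yv$. Then $\mu\in\mathcal P_p$, and the assertions of Theorem~\ref{thm:rates}(iii) hold for this $\mu$.
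\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
We have $\E Y^p=\int_0^\infty pt^{p-1}\P(Y>t)\,\dd t<\infty$. The SGD process stays on the line $\xi+\R v$, so we may assume that $d=1$, $\xi=0$, and $v=1$. Then $\vartheta>0$. Put $\rho=(p-1)/2$, so that $r=R(\rho)$, and let $j$ be as in Lemma~\ref{lem:super}. All constants below are independent of $X$. By Lemma~\ref{lem:formula},
\begin{equation}\label{eq:bias}
e_n(X)\ge\vartheta\,|P_{0,n}|.
\end{equation}
If $P_{0,n}=0$, then $\eta_{j+1}=1$, $n>j$, and $P_{j,n}=0$. In that case the right side of \eqref{eq:super} is positive, since $Y$ is unbounded. Hence $\inf_Xe_n(X)>0$ for every $n$, and it suffices to consider large $n$.

We first prove \eqref{eq:lb2}. Let $\nu>1$. If $\eta_{j+1}<1$, the claim follows from \eqref{eq:bias} and Lemma~\ref{lem:weights}(i). If $\eta_{j+1}=1$, it follows from \eqref{eq:super}, because $P_{j,n}=0$ and $w_{j+1,n}=P_{j+1,n}\ge c$.

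Let $\nu\le1$. There are at least $n^\nu/2$ integers $k\in(n-n^\nu/2,n]$. Each of them satisfies $\sum_{l=k+1}^n\eta_l\le\gamma\alpha$ and therefore $w_{k,n}\ge e^{-2\gamma\alpha}\eta_n$. Thus \eqref{eq:super} gives
\begin{equation}
e_n(X)+CP_{j,n}\ge\Big(\frac{n^\nu\vartheta^2}2\,\P\big(Y>2\vartheta e^{2\gamma\alpha}/\eta_n\big)\Big)^{1/2}\ge\frac{c\,n^{-\nu\rho}}{\ln(n+1)}.
\end{equation}
The term $CP_{j,n}$ is negligible if $\nu<1$, and also if $\nu=1$ and $\gamma\alpha>\rho$. It vanishes if $\nu=1$ and $\gamma\alpha=\rho\in\N$. In these cases \eqref{eq:lb2} follows. If $\nu=1$, $\gamma\alpha\le\rho$, and $\gamma\alpha\notin\N$, then \eqref{eq:bias} and Lemma~\ref{lem:weights}(i) give $e_n(X)\ge cn^{-\gamma\alpha}$. This proves \eqref{eq:lb2} in all cases claimed.

Finally, the identity $\eta_{n+1}(X_{n+1}-\vartheta)=(\Theta_{n+1}-\vartheta)-(1-\eta_{n+1})(\Theta_n-\vartheta)$ shows that, for $n\ge N$,
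\begin{equation}\label{eq:twostep}
e_n(X)+e_{n+1}(X)\ge\sigma\eta_{n+1}\ge cn^{-\nu}.
\end{equation}
Together with \eqref{eq:lb2} this gives \eqref{eq:lb1}. In the case excluded from \eqref{eq:lb2} we have $r\ge1=\nu$, so \eqref{eq:twostep} alone gives \eqref{eq:lb1}.
\end{proof}

\subsection{Refined lower error estimates for nonnegative samples}\label{sub:lbexact}

We use $W_b$ as a potential. Every sample raises it by an amount which can be bounded from below without reference to the coupling, and it can fall only at a speed given by the squared error.

\begin{prop}\label{prop:lowerexact}
Assume Setting~\ref{setting} and the hypotheses of Theorem~\ref{thm:exact}. Then every $X\in\cS(\mu)$ satisfies $\limsup_{n\to\infty}e_n(X)^2/\psi(\eta_n)\ge1$.
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:lowerexact}]
Write $\psi_n=\psi(\eta_n)$ and suppose that $e_n(X)^2\le a\psi_n$ for some $a<1$ and all large $n$. Choose $\delta>0$ such that $B=\vartheta+\delta$ satisfies $a<\vartheta/B$. Put $v_N=B$ and $v_n=(1-\eta_n)v_{n-1}+\eta_n(X_n+\delta)$ for $n>N$. Then $v_n\ge\delta$ and $v_n-B=\Theta_n-\vartheta-P_{N,n}(\Theta_N-\vartheta)$. Since $|y-B|/y\le B/\delta$ for $y\ge\delta$, we have $|W_B(v)|\le C(v-B)^2$ for $v\ge\delta$. Lemmas~\ref{lem:weights}(i) and~\ref{lem:psi} therefore show that
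\begin{equation}\label{eq:small}
\|v_n-B\|^2\le(a+o(1))\psi_n\qquad\text{and}\qquad\E|W_B(v_n)|\le C\psi_n.
\end{equation}
Next, Lemma~\ref{lem:Phi} gives
\begin{equation}
W_B(v_n)-W_B((1-\eta_n)v_{n-1})\ge\Phi_B(\eta_nX_n)\ge\tfrac\vartheta B\,\Phi_\vartheta(\eta_nX_n).
\end{equation}
Moreover, for $v>0$ and $\eta\in(0,1)$,
\begin{equation}
W_B(v)-W_B((1-\eta)v)=\int_{1-\eta}^1\frac{(yv-B)^2}{y}\,\dd y\le\frac{\eta\,(|v-B|+\eta B)^2}{1-\eta}.
\end{equation}
We combine these two inequalities and take expectations. By \eqref{eq:small}, $\psi_{n-1}/\psi_n\to1$, and $\eta_n^2=o(\psi_n)$, we get for all large $n$ that
\begin{equation}
\E W_B(v_n)-\E W_B(v_{n-1})\ge\eta_n\Big[\frac\vartheta B\,\psi_n-\frac{(\|v_{n-1}-B\|+\eta_nB)^2}{1-\eta_n}\Big]\ge c\,\eta_n\psi_n.
\end{equation}
Summing from $n+1$ to $2n$ and using Lemma~\ref{lem:psi} yields $\E W_B(v_{2n})-\E W_B(v_n)\ge cn^{1-\nu}\psi_n$. By \eqref{eq:small} the left side is at most $C\psi_n$. As $\nu<1$, this is a contradiction.
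\end{proof}

\subsection{Main result}\label{sub:main}

\begin{theorem}\label{thm:main}
Assume Setting~\ref{setting}, let $p\ge2$, and put $\rho=(p-1)/2$, $\rho'=\min\{1,\rho\}$, and $r=R(\rho)$, so that $R(\rho')=\min\{r,\nu\}$.
\begin{enumerate}[(i)]
\item For all $X\in\cS(\mu)$ and $n\in\N$ we have $\E f(\Theta_n)-\min f=\frac\alpha2e_n(X)^2$.
\item Let $\mu\in\mathcal P_p$ and $\delta\in(0,1)$. Then there is a stationary ergodic $X\in\cS(\mu)$, depending only on $\mu$ and $\delta$, whose conditional distributions given the past have $\mu$-densities with values in $[1-\delta,1+\delta]$, and which satisfies $e_n(X)\le Cn^{-\min\{r,\nu\}}\ell_n(\rho')$ for all $n\in\N$.
\item If $\mu\in\mathcal P_p$, then $\inf_{X\in\cS(\mu)}e_n(X)\le Cn^{-r}\ell_n(\rho)$ for all $n\in\N$.
\item Let $\mu\in\mathcal P_p$ be the distribution in Proposition~\ref{prop:lower}. Then there is $c>0$ such that all $X\in\cS(\mu)$ and $n\in\N$ satisfy \eqref{eq:lb1}. They also satisfy \eqref{eq:lb2}, unless $\nu=1$ and $\gamma\alpha\in\N\cap(0,\rho)$.
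\item If $d=1$, $\nu<1$, $\inf\operatorname{supp}\mu=0$, and $\int x^3\,\mu(\dd x)=\infty$, then \eqref{eq:exact} holds.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Item~(i) is part of Lemma~\ref{lem:formula}. For item~(ii), let $(X_n-\vartheta)_{n\in\N}$ be the sequence which Proposition~\ref{prop:stationary} provides for the centered version of $\mu$. Then $-\nabla_\theta F(\vartheta,X_n)=\alpha(X_n-\vartheta)$ satisfies \eqref{eq:hyp} with exponent $\rho'$, and Lemma~\ref{lem:transfer} applies with $G=F$ and $\theta_*=\vartheta$. Item~(iii) is Corollary~\ref{cor:horizon} and item~(iv) is Proposition~\ref{prop:lower}. Item~(v) follows from Proposition~\ref{prop:lowerexact} and from Proposition~\ref{prop:upperexact} with $\varepsilon\to0$.
\end{proof}

\end{document}
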